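\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\algoname}[1]{\textnormal{\textsc{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Latency of Adversarial Routing\\ in Shared Channels with an Energy Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic routing among $n$ stations that share a channel, when at most $k$ stations may be switched on in a round and a leaky-bucket adversary injects packets at a rate $\rho<1$.
The bounds below are for a fixed adversary and growing~$n$.
If messages are plain packets and the energy cap $k\ge 2$ is constant, then the optimal latency is $\Theta(n)$ for $\rho<\frac12$, and it is $n^{3-1/\rho}$, up to a polylogarithmic factor, for $\frac12<\rho<1$.
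If messages may carry $c\log_2 n$ control bits, where $0\le c\le 1$, and $3\le k\le n^{o(1)}$, then the optimal latency is $n^{\max\{1,\,3-(1+c)/\rho\}+o(1)}$.
For a cap $k=n^\kappa$ with $0<\kappa<1$, the infimum of the latency exponents that can be guaranteed for all rates $\rho<1$ is $\max\{1,\,2-\kappa-c\}$.
We also give an algorithm with energy cap~$3$ and $\lceil\log_2 n\rceil$ control bits that routes directly and has latency $\cO(n)$ for every rate $\rho<1$.
These results answer the three questions about linear latency posed by Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski, and give a tradeoff between latency and energy cap, which they also asked for.
The algorithms do not know the adversary.
They use combinatorial tables that we prove to exist, and local computation is not charged.
\end{abstract}

\section{Introduction}

A station attached to a shared channel saves energy by switching itself off, but then it cannot receive packets.
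Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski~\cite{CHJKK} proposed a model of this conflict.
An adversary keeps injecting packets into $n$ stations, each packet has to be heard by its destination, and at most $k$ stations may be on in any round.
They showed that a small energy cap~$k$ does not limit throughput: the cap~$3$ gives bounded queues at injection rate~$1$, and the cap~$2$ gives bounded latency at every smaller rate.

The effect of the cap on latency remained open.
When all the stations are always on, latency $\cO(n)$ is achievable for each rate $\rho<1$.
The algorithms of~\cite{CHJKK} with a constant cap have latency $\cO(n^2)$ with control bits and $\cO(n^3\log^2 n)$ without them.
That paper closes by asking for tradeoffs between latency and energy cap, and by asking whether latency $\cO(n)$ is possible for
\begin{enumerate}
\item[(Q1)] an algorithm with a non-trivial cap, at every rate $\rho<1$;
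\item[(Q2)] a plain-packet algorithm with a constant cap, for a non-trivial range of rates;
\item[(Q3)] an algorithm with a non-trivial cap that uses no relays.
\end{enumerate}

We show that latency is governed by the information needed to make senders and receivers meet.
The intuition is as follows.
With latency $L$ and evenly spread traffic, a sender has about $L/n$ packets to choose from.
One of them must be addressed to one of the $k$ stations that are on, and arranging this takes about $\log\frac{n^2}{kL}$ bits.
Every round supplies $b$ control bits.
A round that delivers nothing can supply $\log n$ further bits, in the address of a transmitted packet, but only a fraction $1-\rho$ of the rounds can be spent in this way.
This suggests the inequality
\[
\rho\log\frac{n^2}{kL}\le b+(1-\rho)\log n \ .
\]
For small caps, we prove that it gives the right exponent whenever it forces $L$ to be superlinear.

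\paragraph{A summary of the results.}

All the algorithms we consider are deterministic.
The main result determines the optimal latency against any fixed adversary of rate $\rho<1$, when the cap is $n^{o(1)}$ and messages carry $c\log n$ control bits, for $0\le c\le1$.
It equals
\[
n^{\max\{1,\;3-(1+c)/\rho\}+o(1)} \ ,
\]
provided the cap is at least~$3$ if $c>0$.
For plain packets and a constant cap $k\ge2$, the optimal latency is $\Theta(n)$ below the rate~$\frac12$, and within a polylogarithmic factor of $n^{3-1/\rho}$ above it.
For example, it is about $n^{3/2}$ at the rate~$\frac23$.
A single plain-packet algorithm with cap~$2$ attains the optimal exponent at all the rates.
For each fixed adversary, its latency is polynomially smaller than both the bounds of~\cite{CHJKK} quoted above.

For polynomial caps $k=n^\kappa$, we determine the best exponent that can be guaranteed for all the rates $\rho<1$ together.
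As an infimum, it is $\max\{1,2-\kappa-c\}$.
For a polynomial cap and one specific rate, a gap remains between our bounds.

The answers to (Q1), (Q2) and (Q3) are all positive.
Algorithm \algoname{Gather-Scatter} uses plain packets and cap~$2$, and has latency $\cO(n)$ for every $\rho<\frac12$.
No plain-packet algorithm with a constant cap achieves this for any $\rho>\frac12$.
Algorithm \algoname{Look-Ahead} uses cap~$3$ and $\lceil\log n\rceil$ control bits, transmits each packet exactly once, and has latency $\cO(n)$ for every $\rho<1$.
No algorithm with a constant cap achieves this with $c\log n$ control bits, for a constant $c<1$.
Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lc|cccc}
\hline
Algorithm or bound & Sec. & Rate & Latency & Cap & Control bits\\
\hline\hline
\algoname{Gather-Scatter} & \ref{sec:gs} & $\rho<\frac12$ & $\cO(n)$ & $2$ & $0$\\
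\algoname{Look-Ahead} & \ref{sec:la} & $\rho<1$ & $\cO(n)$ & $3$ & $\lceil\log n\rceil$\\
\algoname{Self-Encode} & \ref{sec:se} & $\rho<1$ & $\tilde\cO\bigl(n^{1+\varepsilon}+n(n/k)^{2-1/\rho}\,2^{-b/\rho}\bigr)$ & $k$ & $b\le\log n$\\
\hline
Lower bound & \ref{sec:lb} & $\rho<1$ & $\Omega\bigl(n^{3-1/\rho}\,2^{-b/\rho}/k\bigr)-n$ & $k\le\sqrt n$ & $b$\\
Lower bound & \ref{sec:lin} & $\rho>\frac45$ & $\Omega(n)$ & any & any\\
\hline
\end{tabular}
\caption{\label{tab}
Bounds for a fixed adversary and any fixed $\varepsilon>0$.
The notation $\tilde\cO$ hides a polylogarithmic factor.
\algoname{Self-Encode} needs $k\ge3$ if $b>0$.
The last line assumes a burstiness coefficient of at least~$2$.}
\end{table}

\paragraph{Previous and related work.}

Adversarial traffic on multiple access channels was studied by Bender et al.~\cite{BFHKL} and by Chlebus et al.~\cite{CKR}.
Anantharamu et al.~\cite{ACKR} gave latency bounds for broadcasting without an energy cap.
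Hradovich et al.~\cite{HKK} studied the throughput of broadcasting under a cap, where packets have no destinations.
Nakano et al.~\cite{NOZ} considered static permutation routing in single-hop networks with little awake time per station.

The closest work is~\cite{CHJKK}.
Besides the results quoted above, it gives algorithms with fixed on-off schedules that have latency $\cO(n)$ for rates below $\frac{k-1}{n-1}$ and $\cO(n^2/k)$ for rates of order $k^2/n^2$.
Its impossibility results concern stability only.
The model is also treated in the journal article~\cite{TOPC}, whose full text was not available to us, so our comparisons are with~\cite{CHJKK}.
We take four ideas from~\cite{CHJKK}: serving packets in phases, collecting counts at a coordinator, sending a bit by transmitting or withholding a packet, and letting a third station overhear control bits about future transmissions.

Our other tools also have precedents.
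Gallager~\cite{Gallager} observed that allowing delay reduces the protocol information a network must carry.
Our lower bounds use the rectangle property of deterministic protocols~\cite{Yao}.
They force a collision by fixing two stations, in the spirit of Molle~\cite{Molle} and of Greenberg and Winograd~\cite{GW}.
Lemma~\ref{lem:hints} is the standard argument behind concentrators~\cite{Pinsker} and $d$-ary cuckoo hashing~\cite{FPSS}.
Kang and Yu~\cite{KY} used perfect hashing to describe a collision-free schedule with few bits per user, in a setting where all the users hear the whole description.
Storing information in the choice and order of one's own elements, as in Lemma~\ref{lem:code}, is the idea behind the rainbows of Fiat and Naor~\cite{FN}.

\section{Technical Preliminaries}

We use the model of~\cite{CHJKK}.
There are $n\ge4$ stations, named $0,\ldots,n-1$, which work in synchronous rounds.
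Logarithms are binary, and $[M]=\{0,\ldots,M-1\}$.

\paragraph{Messages and energy.}

In each round a station is on or off.
At most $k$ stations may be on, where $2\le k<n$ is the \emph{energy cap}.
A station chooses its wake-up round when it switches off, and injections do not wake it.
A station that is on may transmit.
If exactly one station transmits, then the message is \emph{heard} by all the stations that are on.
If several transmit, then there is a \emph{collision} and nothing is heard.

A message consists of at most one packet, with its destination address, and at most $b$ \emph{control bits}.
For $b=0$ a message must be a packet, and the algorithm is called \emph{plain-packet}.
The contents of packets do not influence an algorithm.

\paragraph{Routing packets.}

An adversary of \emph{type} $(\rho,\beta)$, where $\rho>0$ and $\beta\ge1$, injects at most $\rho t+\beta$ packets in any $t$ consecutive rounds.
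It chooses their sources and destinations, and these differ for each packet.
A packet is \emph{delivered}, and leaves the system, when it is heard while its destination is on.
As in~\cite{CHJKK}, a transmitter may remove a heard packet from its queue but is not required to.
So a packet that is heard and not delivered is either kept by the transmitter or \emph{handed over} to a listener.
Our algorithms never duplicate packets.
An algorithm \emph{routes directly} if it never hands packets over.

The \emph{latency} of an algorithm against an adversary is the supremum of the times from injection to delivery.
The \emph{optimal latency}, for given $n,k,b,\rho,\beta$, is the least latency of any algorithm.
An algorithm is \emph{universal} if its latency is finite whenever $\rho<1$.

\paragraph{Knowledge.}

Our algorithms know $n$, $k$ and $b$, but not $\rho$ or~$\beta$.
Local computation is free, so all the stations can find the same combinatorial tables by exhaustive search.
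Our lower bounds hold even if the adversary's type is known, collisions can be told from silence, and listeners learn the name of the transmitter.

\paragraph{Phases.}

Each of our algorithms runs in consecutive \emph{phases}.
A phase delivers the \emph{old} packets, which are those injected during the preceding phase.

\begin{lemma}\label{lem:phases}
If a phase with $m$ old packets takes at most $\gamma m+A$ rounds, and $\gamma\rho<1$, then the latency is at most $2(A+\gamma\beta)/(1-\gamma\rho)$.
\end{lemma}

\begin{proof}
Let $T=(A+\gamma\beta)/(1-\gamma\rho)$.
The first phase takes at most $A\le T$ rounds.
A phase of at most $T$ rounds is followed by one of at most $\gamma(\rho T+\beta)+A=T$ rounds.
Each packet is delivered in the phase after its injection.
\end{proof}

Overheads will be expressed with
\[
E(m)=n+n^{1/3}m^{2/3} \qquad\text{and}\qquad \lambda=\frac{\log\log n}{\log n}\ .
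\]
Since $n^{1/3}m^{2/3}=(n/\eta^2)^{1/3}(\eta m)^{2/3}$, we have
\begin{equation}\label{eq:E}
E(m)\le \eta m+2n/\eta^2 \qquad\text{for } 0<\eta\le1 \ .
\end{equation}
Note also that $n\log(2+m/n)=\cO(E(m))$.

\paragraph{Hints.}

The next lemma lets a coordinator assign distinct positions while telling each recipient very little.

\begin{lemma}\label{lem:hints}
For all positive integers $U,M$ and every $0<\delta\le1$, there are $d=\cO(\delta^{-1}\log(2+U/M))$ and a map $f:[U]\times[d]\to[M]$ with the following property.
For each $S\subseteq[U]$ with $(1+\delta)|S|\le M$, one can choose \emph{hints} $i_x\in[d]$ such that the values $f(x,i_x)$, for $x\in S$, are distinct.
\end{lemma}

\begin{proof}
Choose $f$ uniformly at random.
If the property fails then, by Hall's theorem, there is a set $X$ of size $s$, where $1\le s\le M/(1+\delta)$, such that $f(X\times[d])$ is contained in a set of size~$s$.
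For a given $s$, the probability of this is at most
\[
\binom Us\binom Ms\Bigl(\frac sM\Bigr)^{ds}
\le\Bigl(e^2\,\frac UM\Bigl(\frac sM\Bigr)^{d-2}\Bigr)^s
\le\Bigl(e^2\,\frac UM\,(1+\delta)^{2-d}\Bigr)^s .
\]
This is at most $2^{-s}$ for a suitable $d\ge2$ of the stated order.
The finite sum over $s$ is then less than~$1$.
\end{proof}

\section{Linear Latency with Plain Packets}

We first develop a way for one station to talk to all the others under the cap~$2$.
All our algorithms use it.
We then obtain a plain-packet algorithm with linear latency for every rate below~$\frac12$.

A phase consists of two \emph{sessions}, each directed by a \emph{hub}.
The first session has hub~$0$ and serves the old packets not addressed to~$0$.
The second has hub~$1$ and serves the old packets addressed to~$0$.
Within a session we ignore all the other packets, so no packet is addressed to the hub.

A \emph{signal} is a round in which one station conveys a bit to a single listener, by transmitting for~$1$ and staying silent for~$0$.
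If $b\ge1$ then the message contains no packet.
If $b=0$ then the station transmits a packet that is not addressed to the listener, and keeps it.
A number is signaled by sending each binary digit preceded by a~$1$, and then a final~$0$.
The number zero has no digits, so a station without packets can report this fact.

\subsection{Conferences}

A \emph{dialogue} is an exchange between the hub and one other station, with nobody else switched on.
It consists of one-round \emph{steps} and may be suspended between steps.
Before each step, both parties know whether the dialogue is over and, if not, which of them may transmit.
They need not know its length in advance.

A \emph{conference} carries out one dialogue for every station $v$ other than the hub.
The dialogues do not depend on one another, and some may be empty.
Let $\ell_v$ be their lengths and let $\ell=\sum_v\ell_v$.
We assume that the hub can signal to every station.
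Signaling a starting time to each station would take order $n\log n$ rounds, which is too much for linear latency.
We use repeated renaming instead.

A conference proceeds in \emph{passes} $r=1,2,\ldots$
Pass $r$ has $C_r$ \emph{cells}.
Each of the $a_r$ stations with an unfinished dialogue occupies its own cell and knows $C_r$.
Initially $C_1=n$ and station $v$ uses cell~$v$.
In pass $r$, each cell first gets $r$ rounds, in which its occupant continues its dialogue.
The hub then knows the number $a=a_{r+1}$ of unfinished dialogues.
Next, each cell gets a fixed number $\cO(\log(r+1))$ of rounds, in which the hub moves its occupant to a new cell if the dialogue is unfinished.
If $a=0$ then this is the last pass.

To describe the move, let $q=\lfloor C_r/(4r)\rfloor$.
\begin{itemize}
\item If $q=0$, then $C_{r+1}=a$. The hub signals $a$ and the new cell. Both numbers are less than~$4r$.
\item If $q\ge1$, then $C_{r+1}=q(\lceil a/q\rceil+1)$.
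Since $a\le C_r<8rq$, we have $C_{r+1}\ge a+q\ge(1+\frac1{8r})a$ and $C_r/C_{r+1}\le8r$.
Apply Lemma~\ref{lem:hints}, with $U=C_r$, $M=C_{r+1}$ and $\delta=\frac1{8r}$, to the cells of the unfinished stations.
The hub signals the number $\lceil a/q\rceil\le8r$ and a hint, which has $\cO(r\log(r+1))$ possible values.
\end{itemize}
In both cases the station can compute $C_{r+1}$ and its new cell, and
\begin{equation}\label{eq:cells}
C_{r+1}-a_{r+1}\le \frac{C_r}{2r}\ .
\end{equation}

The passes are interrupted by \emph{checkpoints}.
Checkpoint $j$, for $j\ge1$, occurs after $nj^2$ rounds outside checkpoints, with idle rounds added after the last pass.
It takes $n$ rounds, in which the hub signals $1$ to each station if the passes are over, and $0$ otherwise.
The conference ends with the first checkpoint at which the signals are~$1$.

\begin{lemma}\label{lem:conf}
A conference obeys the energy cap~$2$ and takes $\ell+\cO(E(\ell))$ rounds.
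Every station learns when it ends.
A station with an empty dialogue is sent exactly one signal~$1$.
\end{lemma}

\begin{proof}
Only the time bound needs an argument.
Station $v$ takes part in the passes $1,\ldots,p_v$, where $p_v=\cO(\sqrt{\ell_v})$.
It uses all its dialogue rounds, except possibly in its last pass.
So the occupied cells get at most $\ell+\sum_v p_v$ dialogue rounds in total.
The unoccupied cells get at most $n$ dialogue rounds in pass~$1$.
By~\eqref{eq:cells}, they get at most $(r+1)C_r/(2r)\le C_r$ in pass $r+1$.
Adding the moves, the passes take
\[
P\le \ell+\sum_v p_v+\cO\Bigl(\sum_r C_r\log(r+1)\Bigr)
\]
rounds.
Inequality~\eqref{eq:cells} also gives $C_r\le n2^{1-r}+\sum_{i\le r}a_i2^{i-r}$.
Hence
\[
\sum_r C_r\log(r+1)
=\cO\Bigl(n+\sum_i a_i\log(i+1)\Bigr)
=\cO\Bigl(n+\sum_v p_v\log(p_v+1)\Bigr)
=\cO\Bigl(n+\sum_v\ell_v^{2/3}\Bigr).
\]
By concavity, $\sum_v\ell_v^{2/3}\le n^{1/3}\ell^{2/3}$, so $P\le\ell+\cO(E(\ell))$.
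The last checkpoint has number $j=\lceil\sqrt{P/n}\,\rceil$.
The conference therefore takes $nj^2+nj\le P+3\sqrt{nP}+2n\le\ell+\cO(E(\ell))$ rounds.
\end{proof}

In particular, a conference takes $\cO(n+\ell)$ rounds.

\subsection{Starting a plain-packet session}\label{sec:start}

If $b=0$ then the hub needs packets in order to signal.
A plain-packet session therefore begins with a \emph{preamble} of a fixed length $\cO(n)$, in three steps.
\begin{enumerate}
\item Each station gets four rounds to hand four packets over to the hub, or all its packets if it has fewer.
It includes two packets with different destinations if it can.
\item Each station listens for three rounds.
If the hub holds fewer than four packets, then the session has no others, and the hub delivers them in these rounds.
\item The hub sends two signals to each station.
They are $00$ if no packets remain, $10$ if all the packets have one destination, and $11$ otherwise.
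The hub knows which case holds, by step~1.
\end{enumerate}

In case $00$ the session is over.
In case $11$ the hub sets aside two packets with different destinations, called \emph{tokens}.
With them it can signal to every station.
It delivers them in $n$ rounds appended to the session, in which the stations listen one by one.
The hub acts as the source of the other packets it received.

Case $10$ needs care, because a signal~$1$ sent to the common destination uses up a packet.

\begin{lemma}\label{lem:one}
A plain-packet session with $m\ge4$ packets, all with one destination, can be completed under the cap~$2$ in $2m+\cO(E(m))$ rounds.
It can also be completed in $m+\cO(E(m)+n\log n)$ rounds.
\end{lemma}

\begin{proof}
The destination $z$ recognizes its role in step~3 of the preamble.
We hold two conferences, in which the dialogues of $z$ are empty.
So $z$ is sent three signals~$1$ altogether, and each of them delivers a packet.
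The hub starts with at least four packets, so it can signal throughout.
The other $m'=m-3$ packets are then transmitted to $z$ in a stream of consecutive rounds.

For the first bound, each station uses the first conference to hand all its packets over, ending with a silent step.
The hub transmits the whole stream.
For the second bound, each station signals its number of packets in the first conference.
In the second conference it is told where its packets start in the stream, which takes $\cO(n\log m)=\cO(E(m)+n\log n)$ steps in total.

In both variants, the second conference tells all the stations but $z$ the number $y=\lfloor m'/n\rfloor+1$, in $\cO(E(m))$ steps.
Station $z$ learns $m'$ by listening until the first silent round after the stream starts.
The session ends $ny\le m'+n$ rounds after the stream starts.
Both bounds now follow from Lemma~\ref{lem:conf}.
\end{proof}

From now on, descriptions of plain-packet sessions refer to case $11$.

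\subsection{An algorithm for rates below one half}\label{sec:gs}

A session of algorithm \algoname{Gather-Scatter} consists of two conferences.
In the first, each station hands all its packets over to the hub.
In the second, the hub delivers to each station the packets addressed to it, except for the tokens.
Every dialogue ends with a silent step.
Sessions with one destination use the first variant of Lemma~\ref{lem:one}.

\begin{theorem}\label{thm:gs}
The plain-packet algorithm \algoname{Gather-Scatter} obeys the energy cap~$2$.
Against an adversary of type $(\rho,\beta)$ with $\rho<\frac12$, its latency is
\[
\cO\Bigl(\frac{n}{(1-2\rho)^3}+\frac{\beta}{1-2\rho}\Bigr).
\]
\end{theorem}

\begin{proof}
In a session with $m$ packets, each conference has at most $m+n$ steps.
By Lemmas~\ref{lem:conf} and~\ref{lem:one}, a phase with $m$ old packets takes at most $2m+K\cdot E(m)$ rounds, for an absolute constant $K\ge1$.
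Use~\eqref{eq:E} with $\eta=(1-2\rho)/K$.
Then Lemma~\ref{lem:phases} applies with $\gamma=3-2\rho$ and $A=\cO(n/(1-2\rho)^2)$, and we have $1-\gamma\rho=(1-2\rho)(1-\rho)\ge(1-2\rho)/2$.
\end{proof}

\section{Universal Routing}

At rates close to $1$, almost every round must deliver a packet.
The hub has to learn the traffic and distribute a schedule in the few rounds that remain.
We first show that a nearly full schedule can be described with $\cO(\log\log n)$ bits per packet.
We then give two algorithms, which differ in how the hub and the stations exchange this information.

\subsection{Timetables with short descriptions}

Partition the stations into $N$ fixed \emph{groups}.
A packet is \emph{for} the group that contains its destination.

\begin{lemma}\label{lem:table}
Let $1\le J\le\lceil\log n\rceil$ be known to all the stations.
Suppose there are $m$ packets, where $1\le m\le n^4$, and the hub knows how many packets each source has for each group.
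Then the hub can assign distinct rounds to the packets, within a \emph{timetable} of at most $(1+10/J)m+3N$ rounds, such that the following holds.
\begin{enumerate}
\item[\rm(a)] The timetable consists of $B=\cO(NJ)$ \emph{blocks} of a common length~$\Delta$.
Each block belongs to at most one group, and each packet is placed in a block of its group.
\item[\rm(b)] A source can compute the round of each of its packets from $B$, $\Delta$ and a \emph{ticket} for this packet.
Tickets have a fixed length $\cO(\log\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=1/J$ and $\Delta=\lceil m/(NJ)\rceil$.
For a group $j$ with $m_j\ge1$ packets, let $e_j\ge0$ be the least integer with $(1+\delta)^{e_j}\ge(1+\delta)m_j/\Delta$.
This group gets $y_j=\lceil(1+\delta)^{e_j}\rceil$ blocks, so that
\[
(1+\delta)\frac{m_j}{\Delta}\le y_j\le(1+\delta)^2\,\frac{m_j}{\Delta}+1 \ .
\]
Set $B=\lceil(1+\delta)\sum_j y_j\rceil$.
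Then $B\le(1+\delta)^3m/\Delta+3N=\cO(NJ)$, and
\[
B\Delta\le(1+7\delta)m+3N\Delta\le(1+10\delta)m+3N \ .
\]

We apply Lemma~\ref{lem:hints} at two levels.
First, identify a packet for group $j$ by its source and its rank among the packets of this source for~$j$.
There are at most $n^5$ identifiers.
The lemma maps the $m_j$ packets to distinct pairs $(a,o)\in[y_j]\times[\Delta]$.
Second, the lemma maps the pairs $(j,a)$ with $a\in[y_j]$, viewed as elements of $[N]\times[B]$, to distinct blocks in~$[B]$.
The block of $(j,a)$ belongs to group~$j$, and a packet mapped to $(a,o)$ takes round $o$ of this block.

The ticket consists of $e_j$, the hint of the packet, and the hint of the pair $(j,a)$.
The source computes $y_j$ from the first number, $(a,o)$ from the second, and the block from the third.
Each of the three numbers is $\cO(J\log n)=\cO(\log^2n)$.
\end{proof}

\subsection{Direct routing with linear latency}\label{sec:la}

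Algorithm \algoname{Look-Ahead} uses $b=\lceil\log n\rceil$ control bits, so one address fits in the control bits of a message.
Its groups are single stations, and $N=n$.

\paragraph{A census.}

A session with $m$ packets starts with two conferences.
In the first, each station signals its number of packets.
In the second, the hub signals $\mu=\lfloor m/n\rfloor+1$ to everybody.
By concavity of the logarithm, this takes $\cO(n\log(2+m/n))=\cO(E(m))$ rounds.

\paragraph{Large sessions.}

A session is \emph{large} if $\mu>n^3$, that is, if $m\ge n^4$.
In a large session, each station signals its number of packets for each destination, in one conference.
The hub allots an interval of rounds to each pair of a source and a destination.
In another conference, it signals each interval to the two stations concerned, and the total length to all.
Then the packets are delivered in $m$ rounds.
The overhead is $\cO(n^2\log m)=\cO(E(m))$.

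\paragraph{Stages.}

If the session is not large, let $J=\min\{\lceil\log n\rceil,\lceil\mu^{1/3}\rceil\}$.
Each source splits its packets into \emph{parts} $1,\ldots,J$, whose sizes are non-increasing and differ by at most one.
Let $m_i$ be the total size of the parts numbered~$i$.
Then $m_1\le m/J+n$.
The hub knows the size of every part from the census.
Stage $i$, for $i=1,\ldots,J$, has three substages.
\begin{description}
\item[Report:]
The hub learns how many packets each source has for each group in part~$i$.
For $i=1$, the sources send the destinations as control bits in a conference, one per step.
For $i>1$, the hub has already overheard them in stage $i-1$.

\item[Reply:]
The hub computes the timetable of Lemma~\ref{lem:table}, or sets $B=\Delta=0$ if $m_i=0$.
In a conference, it sends each station the numbers $B$ and $\Delta$, the list of the blocks of the station's group, and the tickets of the station's packets.
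It sends $b$ bits per step.

\item[Delivery:]
Each group is on during its blocks, each source transmits in its assigned rounds, and the hub listens.
The control bits sent with the $t$th packet of part $i$ of a source give the destination of the $t$th packet of its part $i+1$, if there is one.
\end{description}

\begin{theorem}\label{thm:la}
Algorithm \algoname{Look-Ahead} routes directly, obeys the energy cap~$3$, and uses $\lceil\log n\rceil$ control bits.
For every $\rho<1$, its latency against an adversary of type $(\rho,\beta)$ is $\cO(n+\beta)$, where the constant depends only on~$\rho$.
\end{theorem}

\begin{proof}
Each packet is transmitted once, in a round in which only its source, its destination and the hub are on.
All the other communication takes place in conferences.

Consider a session that is not large.
The first Report takes $\cO(n+m/J)$ rounds.
The Reply of stage $i$ takes $\cO(nJ+\lambda m_i)$ rounds, because the lists have $\cO(nJ)$ entries of $\cO(\log n)$ bits in total.
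The Deliveries take at most $(1+10/J)m+3nJ$ rounds together.
We have $nJ^2=\cO(n\mu^{2/3})=\cO(E(m))$ and $m/J\le m/\log n+E(m)$.
So the session takes $m+\cO(E(m)+\lambda m)$ rounds.

A large session takes $m+\cO(E(m))$ rounds.
Hence a phase with $m$ old packets takes at most
\[
m+\cO(E(m))+\cO(\lambda\min\{m,n^4\})
\]
rounds.
Fix $\rho<1$.
By~\eqref{eq:E}, the second term is at most $(1-\rho)m/2+\cO(n)$.
The third term is at most $(1-\rho)m/2$ when $n$ exceeds a constant depending on~$\rho$, and it is $\cO(1)$ otherwise.
Lemma~\ref{lem:phases} applies with $A=\cO(n)$ and $\gamma=2-\rho$, since $1-\gamma\rho=(1-\rho)^2>0$.
\end{proof}

\subsection{Routing with few or no control bits}\label{sec:se}

With fewer control bits, a source describes its queue by showing some of its packets to the hub.
The choice and the order of these packets encode information about the packets that are not shown.

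\begin{lemma}\label{lem:code}
For $1\le s\le N$, let $r(s)$ be the least $r\in\{0,\ldots,s\}$ such that
\begin{equation}\label{eq:code}
N(N-1)\cdots(N-r+1)\cdot2^{(r+s)b}\ge\binom Ns \ .
\end{equation}
There is an injective map that assigns to each $s$-element set $S\subseteq[N]$ a \emph{code}, consisting of a sequence of $r(s)$ distinct elements of $S$ and a string of $(r(s)+s)b$ bits.
Moreover, for every $\alpha\in[0,1]$,
\[
r(s)\le\alpha s+3W_\alpha+7\ ,\qquad\text{where } W_\alpha=N^{1-\alpha}\,2^{-(1+\alpha)b} \ .
\]
\end{lemma}

\begin{proof}
The value $r=s$ satisfies~\eqref{eq:code}, so $r(s)$ is well defined.
Form a bipartite graph with the $s$-element sets on one side.
On the other side, put all the pairs of a sequence of $r(s)$ distinct elements of $[N]$ and a string of $(r(s)+s)b$ bits.
Join a set to a pair if the set contains the elements of the sequence.
The degrees are positive and constant on each side, and by~\eqref{eq:code} there are at least as many pairs as sets.
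Hall's theorem gives a matching that covers all the sets.

For the estimate, let $W=W_\alpha$ and $r=\lceil\alpha s+eW\rceil$.
If $N\le7$ or $r\ge s$, then the estimate follows from $r(s)\le s$.
Otherwise put $x=eW/N$.
We have $\binom Nsx^s\le(1+x)^N\le e^{eW}$ and $N/e\ge e$.
Therefore
\[
\binom Ns\le e^{-s}N^{\alpha s}\,2^{(1+\alpha)sb}\,e^{eW}\le\Bigl(\frac Ne\Bigr)^{r}2^{(r+s)b} \ .
\]
Since $N(N-1)\cdots(N-r+1)\ge(N!)^{r/N}\ge(N/e)^r$, this $r$ satisfies~\eqref{eq:code}.
\end{proof}

The code does not depend on $\alpha$.
This is why the algorithm will not need to know the injection rate.

Algorithm \algoname{Self-Encode} is defined for $0\le b\le\log n$, provided that $k\ge3$ or $b=0$.
Its groups have size at most $g=\max\{1,k-2\}$, and there are $N=\lceil n/g\rceil\le4n/k$ of them.
If $b=0$ then sessions start as in Section~\ref{sec:start}, and sessions with one destination use the second variant of Lemma~\ref{lem:one}.
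The census, the large sessions and the division into stages are as in \algoname{Look-Ahead}; these need only signals.
The three substages of stage $i$ change as follows.

\paragraph{A Report substage.}

For a given source, the \emph{layer} $S_t$ is the set of groups $j$ such that the number of packets for $j$ in part $i$ has its $t$th binary digit equal to~$1$.
There are $\cO(\log n)$ layers.
They determine the counts that the hub needs, and $\sum_t|S_t|$ is at most the size of the part.

The substage is one conference.
A source whose part is empty has an empty dialogue.
Any other source first signals the sizes of its layers, in $\cO(\log^2n)$ steps.
It then \emph{shows} groups to the hub.
To show a group, it transmits a packet for this group and keeps the packet.
This never causes a delivery, since only the source and the hub are on.

For $i=1$, the source shows all the elements of each layer.
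For $i>1$, it uses the code of each nonempty layer.
If the layer has size $s$, it shows the $r(s)$ groups of the sequence, and attaches $r(s)b$ bits of the string to these messages.
The other $sb$ bits were sent during the preceding Delivery.

\paragraph{A Reply substage.}

Let $Q=\lceil\sqrt\mu\,\rceil+1$.
The hub first uses $n$ rounds to signal to everybody which of two cases holds.

In the first case, the packets of this stage are for at most $Q$ groups.
The hub forms a timetable of $m_i$ rounds, with one interval for each of these groups and one subinterval of it for each source.
In a conference, it signals to each station the list of these groups with their intervals, and the station's subintervals.
This takes $\cO(nQ\log n)$ steps.

In the second case, more than $Q$ groups occur, and the hub uses the timetable of Lemma~\ref{lem:table}.
It borrows packets to serve as digits, and holds three conferences.
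\begin{enumerate}
\item The hub selects $Q+1$ groups that occur, and for each a source with a packet for it in part~$i$.
It signals these requests, and the sources hand the packets over.
The borrowed packets have distinct destinations.
\item In its dialogue with station $v$, the hub transmits, and keeps, $Q$ borrowed packets that are not addressed to~$v$.
Their addresses, in this order, stand for the digits $0,\ldots,Q-1$.
Using these packets, it sends the concatenated tickets of $v$ as a number in base~$Q$.
It then signals $B$, $\Delta$ and the list of the blocks of the group of~$v$.
\item The hub hands the borrowed packets back.
\end{enumerate}
Each block is announced to at most $g$ stations, and $gB=\cO(nJ)$.
So in either case the number of steps is
\begin{equation}\label{eq:reply}
\cO\Bigl(nQ\log n+n\log^2n+m_i\,\frac{\log\log n}{\log Q}\Bigr).
\end{equation}

\paragraph{A Delivery substage.}

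The groups and the sources follow the timetable.
If $b\ge1$ then the hub listens, and each source uses its control bits for the remaining $|S_t|\,b$ bits of the code of each layer $S_t$ of part $i+1$.
These bits fit, because part $i+1$ is no larger than part~$i$.
At most $g+2\le k$ stations are on when $b\ge1$, and at most $g+1\le k$ when $b=0$.

\begin{theorem}\label{thm:se}
Let $0\le b\le\log n$, and assume that $k\ge3$ or $b=0$.
Algorithm \algoname{Self-Encode} obeys the energy cap~$k$, uses $b$ control bits, and is universal.
For every $\rho<1$ and $\varepsilon>0$, its latency against an adversary of type $(\rho,\beta)$ is
\[
\cO\Bigl(\Bigl(n^{1+\varepsilon}+n\Bigl(\frac nk\Bigr)^{2-1/\rho}2^{-b/\rho}+\beta\Bigr)\log^{\cO(1)}n\Bigr),
\]
where the constants depend only on $\rho$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Fix $\alpha\in[0,1]$.
Consider a session that is divided into stages and has $m$ packets besides any tokens.
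By Lemma~\ref{lem:code}, the Report of a stage $i>1$ has at most $\alpha m_i+\cO(n(W_\alpha+\log n)\log n)$ steps.
The first Report has at most $m/J+\cO(n\log^2n)$ steps.
The Replies are bounded by~\eqref{eq:reply}.

There are $\cO(\log n)$ conferences.
By Lemma~\ref{lem:conf} and by~\eqref{eq:E} with $\eta=1/\log n$, a conference with $\ell$ steps takes at most $\ell+\cO(\ell/\log n+n\log^2n)$ rounds.
The Deliveries take $m+\cO(m/J+nJ)$ rounds.
As $1/\log n=\cO(1/J)$, the session takes at most
\[
(1+\alpha)m+\cO\Bigl(\frac mJ+m\,\frac{\log\log n}{\log Q}+n(Q+W_\alpha)\log^3n\Bigr)
\]
rounds, with an absolute constant.

If $m\ge n^{1+\varepsilon}$, then $J$ and $\log Q$ are $\Omega(\log n)$, and $nQ\log^3n=\cO(\sqrt{nm}\,\log^3n)=\cO(\lambda m)$.
If $m<n^{1+\varepsilon}$, then all the terms without $W_\alpha$ are $\cO(n^{1+\varepsilon}\log^3n)$.
The other kinds of sessions take $m+\cO(E(m)+n\log n)=m+\cO(m/\log n+n\log^2n)$ rounds.
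So there is a constant $K$, depending only on $\varepsilon$, such that a phase with $m$ old packets takes at most
\begin{equation}\label{eq:phase}
(1+\alpha+K\lambda)\,m+K\,(n^{1+\varepsilon}+nW_\alpha)\log^3n
\end{equation}
rounds.
This holds for all $\alpha\in[0,1]$ simultaneously.

Suppose that $\frac12\le\rho<1$, and choose $\alpha=1/\rho-1-(K+1)\lambda$.
This number is in $[0,1]$ when $n\ge n_0$, for some $n_0$ depending on $\rho$ and~$\varepsilon$.
The coefficient of $m$ in~\eqref{eq:phase} is $\gamma=1/\rho-\lambda$, so $1-\gamma\rho=\rho\lambda\ge1/(2\log n)$.
Since $N2^b\le n^2$ and $n^\lambda=\log n$, we have
\[
W_\alpha=N^{2-1/\rho}\,2^{-b/\rho}\,(N2^b)^{(K+1)\lambda}
\le4\Bigl(\frac nk\Bigr)^{2-1/\rho}2^{-b/\rho}\log^{2K+2}n \ .
\]
Lemma~\ref{lem:phases} gives the claimed bound.

If $n<n_0$, then sessions that are not large have bounded length.
A phase then takes $m+\cO(E(m))$ rounds, and the latency is $\cO(\beta)$ by~\eqref{eq:E} and Lemma~\ref{lem:phases}.
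Finally, an adversary with $\rho<\frac12$ is also of type $(\frac12,\beta)$, and for the rate $\frac12$ the middle term of the bound is at most~$n$.
\end{proof}

\section{Lower Bounds on Latency}

The bounds in this section hold for all deterministic algorithms, including those that use relays and collisions.
The \emph{history} of an execution records, for each round, silence, a collision, or the message heard together with its transmitter.
The action of a station in a round, including whether it is on, is determined by the preceding history and by the injections into this station.
A round is \emph{delivering} if a packet is delivered in it.

\subsection{A tradeoff with the energy cap and control bits}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $h=\lfloor n/2\rfloor$ and $Z=\max\{n,k^2\}$.
If an algorithm with energy cap $k$ and $b$ control bits has latency $L$ against the adversary of type $(\rho,1)$, where $0<\rho<1$, then
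\[
L\ \ge\ \frac{h^2}{k\cdot Z^{1/\rho-1}\cdot2^{(b+4)/\rho}}-h-2 \ .
\]
\end{theorem}

\begin{proof}
We may assume that $L$ is finite.
Choose $h$ stations as \emph{sources}, numbered $0,\ldots,h-1$, and $h$ other stations as \emph{sinks}.
Take a large integer $T$ and let $m=\lfloor\rho T\rfloor$.
Packet $i$, for $1\le i\le m$, is injected in round $\lceil i/\rho\rceil$ into source $i\bmod h$.
Any $t$ consecutive rounds contain at most $\rho t+1$ injections.

Only the destinations remain to be chosen.
An \emph{input} assigns a sink to every packet, so there are $h^m$ inputs.
The \emph{local input} of a source is the sequence of the destinations of its packets.
We will find many inputs with a common history, and then show that few inputs can share a history when $L$ is small.

\medskip\noindent\emph{Many inputs share a history.}
We maintain a nonempty set $X_v$ of local inputs for each source $v$, such that all the inputs in $X=\prod_vX_v$ have produced the same history so far.
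Initially $X$ contains all the inputs.

Consider the next round.
A station that is not a source acts in the same way on all of $X$.
In particular, the set $D$ of the sinks that are on is fixed, and $|D|\le k$.
Let $p_v$ be the fraction of $X_v$ on which source $v$ transmits.
At most $k$ sources have $p_v>0$.
Indeed, $X$ is a product, so it contains an input on which all these sources are on together.

Let $\sigma=2^{b+1}$; there are at most $\sigma-1$ strings of control bits.
We shrink $X$ in one of two ways.
\begin{description}
\item[\rm Case I:] Two sources have $p_v\ge\frac1{2k}$.
Restrict both of them to the local inputs on which they transmit.
The round is a collision, and at least a fraction $\frac1{4k^2}$ of $X$ remains.

\item[\rm Case II:] There is a source $u$ such that $p_v<\frac1{2k}$ for all $v\ne u$.
Restrict every $v\ne u$ to the local inputs on which it does not transmit.
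The fraction that remains is $\prod_{v\ne u}(1-p_v)\ge\frac12$.

Call an outcome for $u$ \emph{cheap} if $u$ does not transmit, or transmits a message with a packet addressed to a sink in~$D$.
Call every other message \emph{expensive}.
There are at most $k(\sigma-1)+1\le k\sigma$ cheap outcomes and at most $n\sigma$ expensive ones.
So some cheap outcome occurs on at least a fraction $\frac1{2k\sigma}$ of $X_u$, or some expensive outcome occurs on at least a fraction $\frac1{2n\sigma}$.
Restrict $X_u$ to such an outcome.
\end{description}
In both cases the next entry of the history is the same for all the remaining inputs.
Every round keeps at least a fraction $\frac1{4\sigma Z}$ of~$X$.
Neither a collision nor an expensive message delivers a packet, so every delivering round keeps at least a fraction $\frac1{4\sigma k}$.

All the $m$ packets are delivered by round $T+L$.
After this round we therefore have
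\begin{equation}\label{eq:many}
|X|\ \ge\ \frac{h^m}{(4\sigma)^{T+L}\,k^m\,Z^{T+L-m}}\ .
\end{equation}

\medskip\noindent\emph{Few inputs share a history.}
In any $L+1$ consecutive rounds, a source receives at most $w=(L+2)/h+1$ injections.
When a packet is heard for the first time, it is transmitted by its source, at most $L$ rounds after its injection.
The common history gives the transmitter and the address of every packet heard.
So an input in $X$ is determined by the set of the $m$ rounds in which packets are first heard, together with a choice, for each such round, of one of the at most $w$ recent injections into the transmitter.
Hence
\begin{equation}\label{eq:few}
|X|\le2^{T+L}\,w^m \ .
\end{equation}

Combine \eqref{eq:many} and~\eqref{eq:few}, take $m$th roots, and let $T\to\infty$.
Since $(T+L)/m\to1/\rho$, we obtain
\[
h\le(8\sigma)^{1/\rho}\,k\,Z^{1/\rho-1}\,w \ .
\]
Substituting $8\sigma=2^{b+4}$ and $w=(L+2)/h+1$ proves the theorem.
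\end{proof}

\subsection{Linear lower bounds}\label{sec:lin}

Theorem~\ref{thm:lb} gives nothing when its main term is below $h$.
The next theorem covers this range for small caps, and for all caps at high rates.

\begin{theorem}\label{thm:lin}
For any number of control bits, every algorithm with energy cap $k$ has latency at least $n/k-1$.
If $\rho>\frac45$ and $\beta\ge2$, then its latency is at least $2\lfloor n/4\rfloor$, for every~$k$.
\end{theorem}

\begin{proof}
In the execution without injections, some station is off during all of the first $\lceil n/k\rceil-1$ rounds.
Injecting a packet into this station in round~$1$ proves the first claim.

For the second claim, let $q=\lfloor n/4\rfloor$ and suppose that the latency is $L<2q$.
Fix $q$ disjoint quadruples of stations, take a large integer $T$, and let $M=\lfloor\rho T/2\rfloor$.
\emph{Burst} $i$, for $1\le i\le M$, occurs in round $\lceil2i/\rho\rceil$.
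It injects one packet into each of two stations of quadruple $i\bmod q$.
A packet injected into $v$ is addressed to $v+1\bmod n$.
This pattern is of type $(\rho,2)$ however the pairs are chosen.

We choose the pairs lazily.
A burst is \emph{open} from its round until we \emph{close} it by choosing its pair.
We maintain two properties.
The history so far does not depend on the choices for the open bursts, and no station of the quadruple of an open burst has been heard since this burst.
By the second property and the latency bound, a burst is closed at most $L$ rounds after it occurs.
Bursts in the same quadruple are at least $2q>L$ rounds apart, so a quadruple has at most one open burst.
Given the history, the action of a station thus depends only on whether it gets a packet in this burst.
Any such requirements on at most two stations of a quadruple can be met.

Call a station a \emph{candidate} in the next round if it transmits for some choice of the pairs.
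If there are at least two candidates, close at most two bursts so that two candidates transmit, which causes a collision.
If there is a single candidate $v$ and its quadruple has an open burst, close this burst so that $v$ gets no packet.
Otherwise close nothing.
In each case both properties are preserved.

Consider the resulting execution up to round $T+L$.
It has $T+L-2M$ rounds that are not delivering, and we charge each burst to one of them.
A burst closed in such a round is charged to this round.
Suppose that a burst is closed in a delivering round, with the single candidate~$v$.
The delivered packet was not injected into $v$, because $v$ got nothing in this burst and its earlier packets have been delivered.
So the packet was heard before, in a round that was not delivering.
Charge the burst to that round.

A collision is charged at most twice.
Any other round is charged at most once directly, and at most once through the packet heard in it.
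So $M\le2(T+L-2M)$.
Letting $T\to\infty$ gives $\rho\le\frac45$, a contradiction.
\end{proof}

\subsection{Optimal latency}

We now combine the upper and lower bounds.
The adversaries are fixed and $n$ tends to infinity.

\begin{corollary}
Let the energy cap $k\ge2$ be constant.
The optimal latency of plain-packet routing is $\Theta(n)$ for $\rho<\frac12$.
For $\frac12<\rho<1$, it is $\Omega(n^{3-1/\rho})$ and at most $n^{3-1/\rho}\log^{\cO(1)}n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:gs} and~\ref{thm:lin}.
The second follows from Theorem~\ref{thm:lb}, with $Z=n$, and from Theorem~\ref{thm:se}, with $\varepsilon=2-1/\rho$.
\end{proof}

\begin{corollary}\label{cor:small}
Let $b=\lfloor c\log n\rfloor$ for a constant $0\le c\le1$.
Let $k=n^{o(1)}$, with $k\ge3$ if $c>0$.
For every $\rho<1$, the optimal latency is
\[
n^{\max\{1,\;3-(1+c)/\rho\}+o(1)} \ ,
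\]
and \algoname{Self-Encode} attains it.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:se}, since $\varepsilon>0$ is arbitrary and the algorithm does not depend on it.
The lower bound is Theorem~\ref{thm:lb} if $3-(1+c)/\rho>1$, and the first claim of Theorem~\ref{thm:lin} otherwise.
\end{proof}

In particular, under such caps, $c\log n$ control bits force polynomially superlinear latency at every rate above $(1+c)/2$.
So the number of control bits in Theorem~\ref{thm:la} cannot be reduced by any constant factor.

\begin{corollary}
Let $b=\lfloor c\log n\rfloor$ and $k=\Theta(n^\kappa)$, with $k\ge3$, for constants $0\le c\le1$ and $0\le\kappa<1$.
Consider the exponents $x$ such that some algorithm has latency $\cO(n^x)$ against each fixed adversary of rate less than~$1$.
Their infimum is $\max\{1,\,2-\kappa-c\}$.
\end{corollary}

\begin{proof}
For every $\rho<1$, the middle term in Theorem~\ref{thm:se} is at most $n^2/(k2^b)$.
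So every exponent above the stated value is achieved.
Conversely, Theorem~\ref{thm:lin} gives $x\ge1$.
The exponent of the main term in Theorem~\ref{thm:lb} tends to $2-\kappa-c$ as $\rho\to1$, which gives $x\ge2-\kappa-c$ whenever this number exceeds~$1$.
\end{proof}

\section{Conclusion}

Two cases of the latency exponent remain open.
The first is a polynomial cap at one specific rate.
For $k\le\sqrt n$, the main terms of Theorems~\ref{thm:se} and~\ref{thm:lb} differ by the factor $k^{1/\rho-1}$.
The reason is that a packet shown to the hub conveys about $\log(n/k)$ useful bits in our algorithm, while the lower bound allows it $\log n$.

The second is the cap~$2$ with control bits.
Our algorithms need a third station to overhear deliveries.
We do not know whether one algorithm with cap~$2$ and $\cO(\log n)$ control bits can have latency $\cO(n)$ at every rate below~$1$.

For plain packets and a constant cap at the rate exactly $\frac12$, Corollary~\ref{cor:small} gives latency $n^{1+o(1)}$, and we do not know whether $\cO(n)$ is possible.
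It would also be useful to construct the tables of Lemmas~\ref{lem:hints} and~\ref{lem:code} efficiently.

\end{document}
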